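\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\gain}{\mathfrak{g}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CRT}{\mathtt{CRT}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{Limits to Dominating Completely Randomized Trials:\\
Unknown Prices and the Parity of the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
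Can an adaptive trial beat a completely randomized trial (CRT) on every instance if treatment prices are settled only after the data are collected? Imbens, Qin and Wager proved that it can, for $K\ge3$ Gaussian arms, when the objective is fixed in advance. We determine exactly how far their result extends. Suppose the arms use distinct amounts of an input whose price lies in a known interval, however short. The largest factor by which an adaptive design can multiply the CRT's efficiency exponent on all instances is then $2K/(K+\sqrt{K^2-1})$ if $K$ is odd, and $1$ if $K$ is even. Two batches attain the optimum. For even $K$, every design that is never worse than the CRT ties with it on an open set of instances. With any number of unrestricted prices, we identify all instances on which such a design can improve. The CRT is admissible precisely when every regular triangulation of the input vectors has a fractional perfect matching. For two-level factorial trials with unrestricted component prices, it is admissible even in finite samples.
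\end{abstract}

\section{Introduction}

Multi-arm trials often inform decisions that weigh benefits against costs. In health economics, for example, treatments are ranked by net benefit at a willingness to pay that the trial's designers do not choose \citep{stinnett}. A completely randomized trial (CRT) can be run without knowing this exchange rate. An adaptive trial has to decide which arms deserve more data, and that depends on the rate.

\citet{iqw} showed that, with a fixed objective and $K\ge3$ Gaussian arms, batched arm elimination has a strictly larger efficiency exponent than the CRT on every instance. With tuned batch sizes, their bound guarantees an improvement factor that tends to $2$ as $K$ grows. Their designs need no prior knowledge of the arm means. This leaves the question of whether the objective must be known.

Here we answer this question when arm $i$ uses a known vector $c_i$ of inputs, whose prices are announced after sampling ends. For distinct input vectors, the best improvement factor that any adaptive design can guarantee is
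\begin{equation}\label{eq:main}
\gain=\begin{cases}
\dfrac{2K}{K+\sqrt{K^2-1}} & \text{if $K$ is odd and $c_1,\dots,c_K$ lie on a line,}\\[2ex]
1&\text{otherwise.}
\end{cases}
\end{equation}
The formula holds for every open set of possible prices, however small. In the second case, no design is strictly better than the CRT on all instances. Thus, with a single price, universal strict dominance survives for three, five or seven arms, and fails for four, six or eight.

Parity enters through a matching. A design can gain by moving units toward two arms that are nearly tied for first place. With diminishing returns to the input, arms 1 and 2 tie at one price, arms 3 and 4 at another, and so on. When $K$ is even, these pairs use up all the arms, so no arm has units to spare. When $K=2m+1$, the following design attains \eqref{eq:main} with $T$ units:
\begin{enumerate}
\item Give each arm $\lfloor T/(m+1+\sqrt{m(m+1)})\rfloor$ units.
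\item For each price, shortlist the arms whose estimated net value is at least the average of those of their two strongest rivals. Almost surely, no shortlist has more than two arms.
\item Find $m$ arms that meet every two-arm shortlist, and split the remaining units equally among them.
\item Once the price is known, deploy the arm on its shortlist with the best pooled estimate of net value.
\end{enumerate}
Section~\ref{sec:design} presents this class of designs. Section~\ref{sec:main} proves matching bounds for all adaptive policies and characterizes when the CRT is admissible. Section~\ref{sec:num} works through a four-arm example.

\subsection{Problem formulation}

There are $K\ge3$ arms with unknown means $\theta\in\R^K$ and known input vectors $c_1,\dots,c_K\in\R^q$. For a profile of means $x\in\R^K$ and a price $p\in\R^q$, the \emph{net value} of arm $i\in[K]$ is
\[
v_i(x,p)\triangleq x_i-p^\top c_i .
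\]

\begin{assumption}\label{as}
Outcomes are independent, and those of arm $i$ have law $\mathcal N(\theta_i,\sigma^2)$ with $\sigma>0$. The price lies in a known nonempty open set $\cP\subseteq\R^q$.
\end{assumption}

This assumption is in force throughout. An \emph{instance} is a pair $(\theta,p)\in\R^K\times\cP$ at which a unique arm $I^*$ has the largest net value. We write $\Delta=\Delta(\theta,p)>0$ for the gap between the two largest net values.

A policy $\pi$ assigns $T$ units to arms one at a time. It may use $T$, the past outcomes and a random seed, but not $p$. It then observes $p$ and deploys an arm $\hat I_T$. We write $N=(N_1,\dots,N_K)$ for the final sample counts. The regret is
\[
\mathfrak R_T^\pi(\theta,p)\triangleq v_{I^*}(\theta,p)-\mathbb E_\theta\big[v_{\hat I_T}(\theta,p)\big].
\]
If all $c_i$ are equal, the price is irrelevant and we recover the problem of \citet{iqw}. We use their performance measure.

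\begin{definition}[Efficiency exponent]
The efficiency exponent of $\pi$ at an instance is
\[
\ee^\pi(\theta,p)\triangleq\liminf_{T\to\infty}-\frac1T\ln \mathfrak R_T^\pi(\theta,p).
\]
\end{definition}

At a fixed instance, the regret is within constant factors of $\Prob_\theta(\hat I_T\ne I^*)$, so the two have the same exponent. The CRT samples the arms equally and deploys the arm with the largest estimated net value. Applying \citet[Proposition 1]{iqw} to the net outcomes gives its exponent.

\begin{proposition}
At every instance, $\ee^{\CRT}(\theta,p)=\Delta^2/(4K\sigma^2)$.
\end{proposition}

\begin{definition}[Comparisons with the CRT]
A policy is \emph{safe} if $\ee^\pi\ge\ee^{\CRT}$ at every instance, and \emph{universally dominant} if $\ee^\pi>\ee^{\CRT}$ at every instance. The CRT is \emph{large-deviation admissible} if every safe policy has $\ee^\pi=\ee^{\CRT}$ at every instance. The \emph{optimal gain} is
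\[
\gain\triangleq\sup_\pi\ \inf_{(\theta,p)}\ \frac{\ee^\pi(\theta,p)}{\ee^{\CRT}(\theta,p)}\ \ge 1 .
\]
\end{definition}

\subsection{Related work}

\citet{qin} asked whether uniform sampling can be dominated in fixed-budget best-arm identification. With two arms it cannot, either for equal-variance Gaussian outcomes \citep{kcg} or for Bernoulli outcomes \citep{wap}. The closest work to ours is \citet{iqw}, who settled the case of $K\ge3$ Gaussian arms. More recently, \citet{liwan} improved on equal allocation by mixing it with a tracking rule. \citet{khair} showed that a tuned elimination schedule is within a factor $11/12$ of minimax when the exponent is normalized by the sum of inverse squared gaps. In the other direction, \citet{degenne} and \citet{goldberger} showed that no policy matches the best static allocation on all instances. These papers all fix the objective before sampling. To our knowledge, the obstruction to dominating the CRT found here, the constant \eqref{eq:main} and the admissibility criterion are new.

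The idea of sampling before preferences are revealed is not new: \citet{frazier} study a Bayesian version. Related goals include identifying a Pareto set \citep{kone} or the best arm for each of several objectives \citep{chen}. Our question differs in that it requires a comparison with the CRT separately at each mean vector and each price.

We borrow several tools. Our converse uses the change-of-measure principle that one allocation must guard against many alternatives \citep{kcg,kth,degenne}. Our shortlists rely on the observation of \citet[Lemma 3]{iqw} that the best arm is exponentially less likely to trail two rivals than one. Designs for a graph of pairwise contrasts are studied by \citet{rosa}, and our three-arm proportions $1:\sqrt2:1$ are the square-root rule of \citet{dunnett}. Adjacency in a polytope of arms is also used by \citet{maynard} for non-stationary linear bandits. In our problem the graph depends on the unknown means and has to be learned.

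\section{Shortlist designs}\label{sec:design}

An arm that looks poor at one price may be best at another. We therefore eliminate arms separately for each price. Given a tolerance $\eta\in(0,1]$, define the \emph{shortlist}
\[
S_\eta(x,p)\triangleq\big\{i:\ (1+\eta)v_i(x,p)\ge v_j(x,p)+\eta\, v_k(x,p)\ \text{ for all distinct } j,k\in[K]\setminus\{i\}\big\}.
\]
It has two elementary properties.
\begin{enumerate}
\item[(S1)] It contains every arm of largest net value, and any three arms in it have equal net values.
\item[(S2)] If $S_\eta(x,p)=\{i,j\}$ with $v_i\ge v_j$, then $v_i-v_j\le\eta(v_j-v_k)$ and $v_k<v_j$ for every other arm $k$.
\end{enumerate}
For the second part of (S1), apply the defining inequality to the lowest of the three arms. In (S2), the first inequality is the membership condition for $j$. It gives $v_k\le v_j$, and equality would make $k$ a maximizer and hence a member.

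Let $H_\eta(x)$ be the graph on $[K]$ whose edges are the two-element sets among the shortlists $S_\eta(x,p)$, $p\in\R^q$. These are the comparisons that a second batch may have to settle. Write $\Sigma_K$ for the probability vectors on $[K]$. For a graph $H$ on $[K]$ and $\beta\in[0,1)$, let
\begin{equation}\label{eq:V}
V_\beta(H)\triangleq\min_{\substack{w\in\Sigma_K\\ \min_k w_k\ge\beta/K}}\ \max_{\{i,j\}\in H}\Big(\frac1{w_i}+\frac1{w_j}\Big),
\end{equation}
where $1/0=\infty$ and an empty maximum is $0$. Fix a minimizer $w^\beta(H)$ for each $H$. Algorithm~\ref{alg} gives the design. Units left over from rounding are assigned arbitrarily and ignored.

\begin{algorithm}[ht]
\caption{Shortlist design}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Sample size $T$, first-batch fraction $\beta\in(0,1)$, tolerance $\eta\in(0,1]$
\State Give each arm $\lfloor\beta T/K\rfloor$ units, and let $X\in\R^K$ be the sample means
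\State Set $w\gets w^\beta(H_\eta(X))$
\State Bring each arm $i$ up to $\lfloor w_iT\rfloor$ units, and let $\bar X\in\R^K$ be the pooled means
\State \textbf{Output:} On learning $p$, an arm maximizing $v_i(\bar X,p)$ over $i\in S_\eta(X,p)$
\end{algorithmic}
\end{algorithm}

An error occurs only if the best arm misses the shortlist or loses the final comparison. The next lemma, proved in Appendix~\ref{app:design}, accounts for both. Put
\[
\kappa_\eta\triangleq1+\frac{1+\eta^2}{(1+\eta)^2},
\qquad\text{so that } \kappa_1=\tfrac32 \text{ and } \kappa_\eta<2 .
\]

\begin{lemma}[Exponent of shortlist designs]\label{lem:design}
Let $\mathcal H$ be a family of graphs that contains $H_\eta(x)$ for Lebesgue-almost every $x$. At every instance, Algorithm~\ref{alg} satisfies
\[
\frac{\ee^\pi(\theta,p)}{\ee^{\CRT}(\theta,p)}\ \ge\ \min\Big\{\frac{2\beta}{\kappa_\eta},\ \min_{H\in\mathcal H}\frac{2K}{V_\beta(H)}\Big\}.
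\]
\end{lemma}

Uniform weights are feasible in \eqref{eq:V}, so $V_\beta(H)\le2K$. The design is therefore safe whenever $\beta\ge\kappa_\eta/2$.

\section{Limits of CRT-dominance}\label{sec:main}

In this section, we first bound the performance of every adaptive policy in terms of a graph. We then work out which graphs can occur, and compare the bound with Lemma~\ref{lem:design}.

The \emph{tie graph} $G(x)$ of a profile $x\in\R^K$ has vertex set $[K]$. It has the edge $\{i,j\}$ if some $p\in\cP$, called a \emph{witness}, satisfies
\[
v_i(x,p)=v_j(x,p)>v_k(x,p)\qquad\text{for all }k\notin\{i,j\}.
\]
Because the allocation cannot depend on the price, it has to serve all these edges at once. The following lemma, proved in Appendix~\ref{app:converse}, makes this precise. Here $e_i$ is the $i$-th unit vector.

\begin{lemma}[One allocation for all prices]\label{lem:converse}
For every policy $\pi$ and profile $x$, there is $w=w^\pi(x)\in\Sigma_K$ with the following properties.
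\begin{enumerate}
\item[(a)] Let $\{i,j\}\in G(x)$ have witness $p$, and let $a,b\ge0$ be sufficiently small and not both zero. Then the two instances $(x\pm(ae_i-be_j),p)$ have gap $a+b$, and at least one of them has
\[
\ee^\pi\le\frac{w_ia^2+w_jb^2}{2\sigma^2}.
\]
\item[(b)] If $(x,p)$ and $(\theta,p)$ are instances with different best arms and $\ee^\pi(x,p)>0$, then
\[
\ee^\pi(\theta,p)\le\frac1{2\sigma^2}\sum_kw_k(\theta_k-x_k)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:edge}
Suppose $\ee^\pi\ge g\,\ee^{\CRT}$ at every instance, where $g>0$. Then $w=w^\pi(x)$ satisfies $1/w_i+1/w_j\le2K/g$ on every edge of $G(x)$. In particular, $\gain\le2K/V_0(G(x))$ for every $x$.
\end{corollary}

\begin{proof}
Part (a) gives $g(a+b)^2/(2K)\le w_ia^2+w_jb^2$ for small $a,b\ge0$, and hence for all $a,b\ge0$ by homogeneity. The minimum of the right side over $a+b=1$ is $(1/w_i+1/w_j)^{-1}$.
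\end{proof}

A \emph{fractional perfect matching} of a graph is a set of nonnegative edge weights that sum to one at every vertex. We call a graph \emph{matchable} if it has one, and put
\[
\cM\triangleq\{x\in\R^K:\ G(x)\text{ is matchable}\}.
\]
For odd $K=2m+1$, we also put
\[
A_K\triangleq(\sqrt m+\sqrt{m+1})^2=K+\sqrt{K^2-1},\qquad
w_-\triangleq\frac1{\sqrt{(m+1)A_K}},\qquad w_+\triangleq\frac1{\sqrt{mA_K}} .
\]
Then $(m+1)w_-+mw_+=1$, $\;1/w_-+1/w_+=A_K$, and $w_-<1/K<w_+$. The next two lemmas are proved in Appendix~\ref{app:graphs}.

\begin{lemma}[Values of graphs]\label{lem:value}
Let $H$ be a graph on $[K]$ and let $\beta\in[0,1)$.
\begin{enumerate}
\item[(a)] If $H$ is matchable, then $V_\beta(H)=2K$ and the uniform vector is the only minimizer. Otherwise $V_\beta(H)<2K$.
\item[(b)] Let $K$ be odd. If $H$ contains a Hamiltonian path, then $V_0(H)\ge A_K$. If $H$ is a forest, then $V_{Kw_-}(H)\le A_K$.
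\end{enumerate}
\end{lemma}

\begin{lemma}[Graphs that occur]\label{lem:geom}
There is $\eta_0\in(0,1]$, depending only on the inputs, such that the following hold.
\begin{enumerate}
\item[(a)] If the inputs are distinct and $\cP=\R^q$, then $H_{\eta_0}(x)\subseteq G(x)$ for every $x$.
\item[(b)] If $\cM=\emptyset$, then $H_{\eta_0}(x)$ is not matchable for any $x$ with distinct coordinates.
\item[(c)] If the inputs are distinct and collinear, then $H_1(x)$ is a forest for almost every $x$.
\item[(d)] If the inputs are distinct, then some $G(x)$ contains a Hamiltonian path. If, in addition, $K$ is even or the inputs are not collinear, then $\cM\ne\emptyset$.
\end{enumerate}
\end{lemma}

\subsection{Universal dominance}

Our first theorem applies to arbitrary inputs, including repeated ones.

\begin{theorem}[Necessary and sufficient condition]\label{thm:iff}
The following are equivalent: (i) $\gain>1$; (ii) some policy is universally dominant; (iii) $\cM=\emptyset$.
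\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Suppose (iii) fails, and let $y$ be a fractional perfect matching of $G(x)$. For any policy, $w=w^\pi(x)$ satisfies $\sum y_{ij}(w_i+w_j)=1$, while $\sum y_{ij}=K/2$. Some edge therefore has $w_i+w_j\le2/K$. Lemma~\ref{lem:converse}(a) with $a=b=\Delta/2$ gives an instance with $\ee^\pi\le\Delta^2/(4K\sigma^2)$, so (ii) fails.

If (iii) holds, run Algorithm~\ref{alg} with $\eta=\eta_0$ and $\beta\in(\kappa_{\eta_0}/2,1)$. By Lemma~\ref{lem:geom}(b), we may take $\mathcal H$ in Lemma~\ref{lem:design} to be the finite family of non-matchable graphs. Lemma~\ref{lem:value}(a) then gives (i).
\end{proof}

When all inputs are equal, a tie graph has at most one edge, which cannot cover $K\ge3$ vertices. Theorem~\ref{thm:iff} then recovers the existence of universally dominant designs proved by \citet{iqw}.

We next locate the instances at which improvement is impossible. If $j$ is an arm of second-largest net value at $(\theta,p)$, we call
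\[
\bar\theta\triangleq\theta-\tfrac\Delta2\,e_{I^*}+\tfrac\Delta2\,e_j
\]
a \emph{midpoint} of the instance. It is a most likely profile of sample means when the CRT errs.

\begin{lemma}\label{lem:mid}
Let the inputs be distinct. Then $\cM$ is open, and every safe policy has $\ee^\pi=\ee^{\CRT}$ at each instance with a midpoint in $\cM$. If $\cP=\R^q$, a midpoint in the closure $\cl\cM$ suffices.
\end{lemma}

The proof is in Appendix~\ref{app:locked}. We can now state our main result.

\begin{theorem}[Exact optimal gain]\label{thm:parity}
Let the inputs be distinct.
\begin{enumerate}
\item[(a)] If $K$ is odd and the inputs are collinear, then $\gain=2K/(K+\sqrt{K^2-1})$. Algorithm~\ref{alg} with $\eta=1$ and $\beta=Kw_-$ attains this gain.
\item[(b)] Otherwise $\gain=1$, and there is a nonempty open set of instances on which every safe policy has exactly the exponent of the CRT.
\end{enumerate}
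\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:geom}(d), Lemma~\ref{lem:value}(b) and Corollary~\ref{cor:edge} give $\gain\le2K/A_K$. For the design, Lemma~\ref{lem:geom}(c) lets us take $\mathcal H$ to be the forests. Lemmas~\ref{lem:design} and~\ref{lem:value}(b) then guarantee the ratio $\min\{4Kw_-/3,\,2K/A_K\}$. This equals $2K/A_K$, because $A_Kw_-=1+\sqrt{m/(m+1)}>3/2$.

(b) Lemma~\ref{lem:geom}(d) gives some $x\in\cM$, so $\gain=1$ by Theorem~\ref{thm:iff}. Take an edge $\{i,j\}\in G(x)$ with witness $p$. For small $\delta>0$, the instance $(x+\delta(e_i-e_j),p)$ has best arm $i$, unique runner-up $j$ and midpoint $x$. Near this instance the midpoint is a continuous function of the instance. Since $\cM$ is open, Lemma~\ref{lem:mid} applies on a neighborhood.
\end{proof}

The proof of Lemma~\ref{lem:value}(b) uses the explicit weights described in the introduction, and the proof of Lemma~\ref{lem:design} applies to them unchanged. That simpler design is therefore optimal too.

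\subsection{Admissibility}

Even when universal dominance fails, a safe policy may improve on some instances. For unrestricted prices we can say exactly which. Call an instance \emph{locked} if it has a midpoint in $\cl\cM$.

The resulting criterion has a geometric form. Lift each $c_k$ to $(c_k,x_k)$, and project the upper faces of the convex hull back to $\R^q$. For $x$ in an open dense set, this gives a triangulation whose vertices are some of the inputs. Triangulations obtained in this way are called \emph{regular}, and each arises from a nonempty open set of profiles \citep[Chapters 2 and 5]{dlrs}. For such generic profiles and $\cP=\R^q$, the graph $G(x)$ is by definition the edge graph of the triangulation, with unused inputs as isolated vertices.

\begin{theorem}[Improvable instances]\label{thm:adm}
Let the inputs be distinct and $\cP=\R^q$.
\begin{enumerate}
\item[(a)] No safe policy improves on the CRT at a locked instance.
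\item[(b)] Algorithm~\ref{alg} with $\eta=\eta_0$ and any $\beta\in(\kappa_{\eta_0}/2,1)$ is safe, and it strictly improves on the CRT at every instance that is not locked.
\item[(c)] The CRT is large-deviation admissible if and only if $\cM$ is dense. Equivalently, the graph on $[K]$ of every regular triangulation of the inputs is matchable.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:locked}. A single two-batch design thus improves at every instance where any safe, fully sequential policy can.

When $\cP$ is a cone, such as the positive orthant, the obstruction is also present in finite samples. The following theorem is proved in Appendix~\ref{app:finite}.

\begin{theorem}[Finite samples]\label{thm:finite}
Let $\cP$ be an open cone and let $K$ divide $T$. Suppose a policy using $T'$ units satisfies $\mathfrak R^\pi_{T'}\le\mathfrak R^{\CRT}_T$ at every instance.
\begin{enumerate}
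\item[(a)] If $\cM\ne\emptyset$, then $T'\ge T$.
\item[(b)] If $G(0)$ is matchable and $T'=T$, then $\mathfrak R^\pi_T=\mathfrak R^{\CRT}_T$ at every instance. That is, the CRT is admissible in Wald's sense among all adaptive policies.
\end{enumerate}
\end{theorem}

By part (a), with an even number of distinct doses and an unknown positive price, adaptivity cannot save even one unit without raising the regret somewhere.

\begin{example}[One or two unrestricted prices]
Let the inputs be distinct, $q\le2$ and $\cP=\R^q$. Then the CRT is large-deviation admissible exactly when the inputs are the vertices of a convex polygon. Indeed, if $c_k$ lies in the convex hull of the other inputs, then arm $k$ is isolated in $G(x)$ on the open set where $x_k<\min_{i\ne k}x_i$. If the inputs form a convex polygon, then each side is an edge of every $G(x)$: take a price that ties its endpoints and add a large multiple of its inward normal. Weight $1/2$ on each side is a fractional perfect matching. In particular, with one price the CRT remains inadmissible for all $K\ge3$; what fails for even $K$ is strict improvement everywhere.
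\end{example}

\begin{example}[Factorial trials and substitute inputs]
Let the arms be all $2^q$ combinations of $q\ge2$ components, with arbitrary interactions and $\cP=\R^q$. Then $G(0)$ is the graph of the cube, which has a perfect matching. Alternatively, let $c_k=(t_k,1/t_k)$ with $0<t_1<\dots<t_K$, let $K$ be even, and let both prices be positive. The price $(1,t_kt_{k+1})$ witnesses $\{k,k+1\}\in G(0)$, so $G(0)$ again has a perfect matching. In both cases, the CRT is admissible at every sample size divisible by $K$.
\end{example}

\section{Numerical Example}\label{sec:num}

\citet{iqw} illustrate their design on the four-arm trial of \citet{karlan}, whose match ratios are $0,1,2,3$. Take these ratios as scalar inputs, and suppose that the cost per unit of match ratio is not yet known, with $\cP=\R$. Consider the illustrative means $\theta=(0,3,5,6)$. They are not fitted to data, and the figures below are computed from formulas rather than simulated.

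In this setting $\cM$ consists of the profiles with strictly decreasing increments. Such a profile has the path $1,2,3,4$ as its tie graph, and any other profile leaves some arm isolated.

The increments of $\theta$ are $3,2,1$, so $\Delta$ is the distance from $p$ to $\{1,2,3\}$. For $1<p<3$ we have $\Delta\le1/2$. Passing to a midpoint changes each difference of successive increments by at most $3\Delta/2<1$, so the midpoint lies in $\cM$. For $p<1$ the midpoint has increments $(3,\,2+\Delta/2,\,1-\Delta)$, and for $p>3$ it has increments $(3+\Delta,\,2-\Delta/2,\,1)$. These are weakly decreasing exactly when $\Delta\le2$.

Hence the instance $(\theta,p)$ is locked exactly when $-1\le p\le5$. No safe design improves the exponent anywhere in this range, which includes prices at which each of the four arms is best.

Table~\ref{tab} compares the gains with and without advance knowledge of the price. Its first row follows from \citet[Corollary 4]{iqw} by making the share of the arm eliminated from among $n$ survivors proportional to $n/(n-1)$. This gives the factor $2K/(K+1+\sum_{n=1}^{K-1}1/n)$, which tends to $2$. The second row is at most $1+O(K^{-2})$. With many arms, nearly all of the guaranteed benefit of adaptivity thus depends on knowing the price exactly.

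\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
Number of arms $K$ & 3&4&5&6&7&$\to\infty$\\
\hline
Price known in advance (lower bound) &1.091&1.171&1.237&1.293&1.340&2\\
Price announced afterward (exact) &1.029&1&1.010&1&1.005&1\\
\hline
\end{tabular}
\caption{Guaranteed gain over the CRT with distinct scalar inputs, to three decimals.}\label{tab}
\end{table}

\appendix

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

In all proofs we use the stack-of-rewards construction \citep[Section 4.6]{ls}. Each arm has an i.i.d.\ sequence of outcomes, and its $n$-th assignment reveals the $n$-th entry. Means over a deterministic number of entries are then exactly Gaussian. We also use the bound $\Prob(Z\le0)\le\exp(-\mu^2/(2s^2))$ for $Z\sim\mathcal N(\mu,s^2)$ with $\mu>0$.

Fix an instance, and let $n_0=\lfloor\beta T/K\rfloor$. If $I^*\notin S_\eta(X,p)$, then for some distinct $j,k\ne I^*$,
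\[
(1+\eta)v_{I^*}(X,p)-v_j(X,p)-\eta\,v_k(X,p)<0 .
\]
The left side has mean at least $(1+\eta)\Delta$ and variance $(1+\eta)^2\kappa_\eta\sigma^2/n_0$. Hence
\begin{equation}\label{eq:miss}
\Prob_\theta\big(I^*\notin S_\eta(X,p)\big)\le K^2\exp\Big(-\frac{n_0\Delta^2}{2\kappa_\eta\sigma^2}\Big).
\end{equation}
This bound has exponent $(2\beta/\kappa_\eta)\,\ee^{\CRT}$.

At the fixed price $p$, the values $v_k(X,p)$ are almost surely distinct, so the shortlist has at most two arms by (S1). Suppose that it contains $I^*$, that $H_\eta(X)=H$, and that an arm $j\ne I^*$ is deployed. Then $\{I^*,j\}\in H$. Moreover, $j$ beats or ties $I^*$ in estimated net value when each arm $k$ is averaged over its first $n_k=\lfloor w_k^\beta(H)T\rfloor$ entries. For fixed $H$ these counts are deterministic. Therefore
\begin{equation}\label{eq:duel}
\Prob_\theta\big(I^*\in S_\eta(X,p),\ H_\eta(X)=H,\ \hat I_T=j\big)\le\exp\Big(-\frac{\Delta^2}{2\sigma^2(1/n_{I^*}+1/n_j)}\Big).
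\end{equation}
This bound has exponent at least $\Delta^2/(2\sigma^2V_\beta(H))=(2K/V_\beta(H))\,\ee^{\CRT}$. Since $X$ has a density, $H_\eta(X)\in\mathcal H$ almost surely. A union bound over the finitely many pairs $(H,j)$ finishes the proof. \qed

\section{Proof of Lemma \ref{lem:converse}}\label{app:converse}

We use a standard Gaussian change-of-measure inequality, applied on the event that the counts take a given value.

\begin{lemma}\label{lem:shift}
Fix a policy, a price, a count vector $n$ and a set $J\subseteq[K]$. Let $B=\{N=n,\ \hat I_T\in J\}$. If $\Prob_x(B)>0$, then for every $\theta$,
\[
\ln\frac1{\Prob_\theta(B)}\le\frac12\bigg(D+\sqrt{2\ln\frac1{\Prob_x(B)}}\bigg)^2,
\qquad\text{where } D^2=\frac1{\sigma^2}\sum_kn_k(\theta_k-x_k)^2 .
\]
\end{lemma}

\begin{proof}
The event $B$ is determined by the seed and the first $n_k$ entries of each stack $k$. On these variables $\Prob_x$ and $\Prob_\theta$ are equivalent, and $L=d\Prob_x/d\Prob_\theta$ satisfies $\mathbb E_\theta L^r=\exp(r(r-1)D^2/2)$. Write $\Prob_\theta(B)=e^{-h^2/2}$ with $h\ge0$. The claim is trivial if $D=0$ or $h\le D$. Otherwise, H\"older's inequality with $r=h/D$ gives
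\[
\Prob_x(B)\le\Prob_\theta(B)^{1-1/r}(\mathbb E_\theta L^r)^{1/r}=e^{-(h-D)^2/2}.
\]
Solving for $h$ gives the claim.
\end{proof}

Let $n^T$ be a most likely value of $N$ under $\Prob_x$, so that $\Prob_x(N=n^T)\ge(T+1)^{-K}$. Pass to a subsequence along which $n^T/T\to w\in\Sigma_K$. Neither choice involves the price.

Suppose that, for infinitely many $T$ in this subsequence, an event $B_T=\{N=n^T,\hat I_T\in J\}$ implies an error at $(\theta,p)$ and has $\Prob_x(B_T)\ge\frac12(T+1)^{-K}$. The square-root term in Lemma~\ref{lem:shift} is then $O(\sqrt{\ln T})$. Since the exponent is a lower limit, we obtain
\begin{equation}\label{eq:com}
\ee^\pi(\theta,p)\le\frac1{2\sigma^2}\sum_kw_k(\theta_k-x_k)^2 .
\end{equation}

For (a), let $a+b$ be smaller than the margin by which $i$ and $j$ lead the other arms at $(x,p)$. The profiles $\theta^\pm=x\pm(ae_i-be_j)$ then have gap $a+b$ at price $p$, with best arms $i$ and $j$ respectively. The events $\{N=n^T,\hat I_T\ne i\}$ and $\{N=n^T,\hat I_T\ne j\}$ cover $\{N=n^T\}$. One of them therefore has the required probability for infinitely many $T$. Apply \eqref{eq:com} to $\theta^+$ in the first case and to $\theta^-$ in the second.

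For (b), let $J$ consist of the best arm at $(x,p)$. Since $\ee^\pi(x,p)>0$, the probability $\Prob_x(\hat I_T\notin J)$ is exponentially small. Thus $B_T$ has the required probability for all large $T$, and \eqref{eq:com} applies. \qed

\section{Proofs of Lemmas \ref{lem:value} and \ref{lem:geom}}\label{app:graphs}

\begin{proof}[Proof of Lemma \ref{lem:value}]
(a) Let $y$ be a fractional perfect matching. Its total weight is $K/2$, so every $w\in\Sigma_K$ satisfies
\[
\frac K2\max_{\{i,j\}\in H}\Big(\frac1{w_i}+\frac1{w_j}\Big)\ge\sum_{\{i,j\}:\,y_{ij}>0}y_{ij}\Big(\frac1{w_i}+\frac1{w_j}\Big)=\sum_k\frac1{w_k}\ge K^2 .
\]
The last inequality is strict unless $w$ is uniform, and the uniform vector attains $2K$.

If $H$ is not matchable, the all-ones vector is outside the cone generated by $\{e_i+e_j:\{i,j\}\in H\}$. Farkas' lemma gives $z$ with $\sum_kz_k<0$ and $z_i+z_j\ge0$ on all edges. Subtracting the mean of $z$ gives $d$ with $\sum_kd_k=0$ and $d_i+d_j>0$ on all edges. For small $t>0$, the vector $w_k=1/K+td_k$ is feasible, and on each edge
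\[
1/w_i+1/w_j=2K-tK^2(d_i+d_j)+O(t^2)<2K .
\]

(b) Label the path $1,\dots,2m+1$. For $l=1,\dots,m$, give the edge $\{2l-1,2l\}$ weight $m+1-l$ and the edge $\{2l,2l+1\}$ weight $l$. The total weight is $m(m+1)$. Each odd vertex has incident weight $m$, and each even vertex has incident weight $m+1$. By the Cauchy--Schwarz inequality,
\[
m(m+1)\max_{\{i,j\}\in H}\Big(\frac1{w_i}+\frac1{w_j}\Big)\ge\sum_{k\text{ odd}}\frac m{w_k}+\sum_{k\text{ even}}\frac{m+1}{w_k}\ge\big((m+1)\sqrt m+m\sqrt{m+1}\big)^2 .
\]
The right side equals $m(m+1)A_K$.

A forest is bipartite, and its smaller side has at most $m$ vertices. Enlarge that side to a set of exactly $m$ vertices, which meets every edge. Give these vertices weight $w_+$ and the others weight $w_-$. Every edge then has value at most $1/w_++1/w_-=A_K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
We first reduce to $\cP=\R^q$. Given $x$, a price $p_0\in\cP$ and $\varepsilon>0$, put $x'_k=\varepsilon x_k+p_0^\top c_k$. Then $v_k(x',p_0+\varepsilon p)=\varepsilon v_k(x,p)$. For small $\varepsilon$, this maps any finite set of witnesses into $\cP$. Every tie graph for $\R^q$ is therefore contained in a tie graph for $\cP$, and the reduction follows.

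Let $\rho\ge1$ be the ratio of the largest to the smallest nonzero distance between inputs, with $\rho=1$ if all inputs coincide. Put $\eta_0=1/(2\rho)$.

\smallskip
(a) We show, for arbitrary inputs, that an edge $\{i,j\}\in H_{\eta_0}(x)$ with $c_i\ne c_j$ belongs to $G(x)$. Let $S_{\eta_0}(x,p)=\{i,j\}$ and $d=v_i(x,p)-v_j(x,p)\ge0$. Move the price to
\[
p'=p+d\,\frac{c_i-c_j}{\|c_i-c_j\|^2}.
\]
This ties $i$ and $j$. For any other $k$, it changes $v_j-v_k$ by at most $\rho d$. By (S2), $\rho d$ is at most half of the positive number $v_j(x,p)-v_k(x,p)$. Hence $p'$ is a witness.

\smallskip
(b) Suppose $x$ has distinct coordinates and $H_{\eta_0}(x)$ has a fractional perfect matching $y$. Consider an edge $\{i,j\}$ with $c_i=c_j$ and $x_i>x_j$. Arm $i$ beats $j$ at every price, so by (S2) it is the only neighbor of $j$. Thus $y_{ij}=1$, and all other edges at $i$ have weight zero.

Form $x'$ by lowering $x_i$ to $x_j$ for every such edge. By (S2), each of these edges belongs to $G(x')$. Every other edge of positive weight belongs to $G(x)$ by the argument for (a). It remains in $G(x')$, because its endpoints are unchanged and its rivals have only been lowered. So $x'\in\cM$, which proves the contrapositive.

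\smallskip
(c) Write $c_k=c_0+t_ku$ with distinct $t_k$. Up to a common term, the net values are the lines $s\mapsto x_k-st_k$, where $s=p^\top u$. For almost every $x$, no three of these lines are concurrent. Fix such an $x$.

The set $J_i$ of values of $s$ at which arm $i$ is shortlisted is defined by weak linear inequalities. It is therefore a closed interval, possibly empty or unbounded. By (S1), no point lies in three of these intervals. Adjacent arms in $H_1(x)$ have intersecting intervals.

Suppose $H_1(x)$ has a cycle, and choose the arm on it whose interval has the smallest right endpoint. If this endpoint is finite, it lies in the intervals of both neighbors as well. If it is infinite, all intervals on the cycle contain all large $s$. Either way, some point lies in three intervals, a contradiction.

\smallskip
(d) Choose $u$ so that the numbers $t_k=u^\top c_k$ are distinct, and label the arms so that they increase. For $x_k=-t_k^2/2$ and $p=-su$, we have $v_k=(s^2-(t_k-s)^2)/2$. The choice $s=(t_k+t_{k+1})/2$ witnesses $\{k,k+1\}$. This gives a Hamiltonian path, which contains a perfect matching when $K$ is even.

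Now let $K$ be odd and the inputs not collinear. We first find odd indices $a<b$ such that $c_a,\dots,c_b$ lie on the boundary of a nondegenerate triangle and include its vertices. If some triple $c_a,c_{a+1},c_{a+2}$ with $a$ odd is not collinear, take $b=a+2$. Otherwise each even-indexed input lies between its two neighbors. In that case take $a=1$, and let $b$ be the least odd index for which $c_1,\dots,c_b$ are not collinear. These points lie on the segments $[c_1,c_{b-2}]$ and $[c_{b-2},c_b]$, as required.

Partition $[K]$ into the block $\{a,\dots,b\}$ and blocks consisting of consecutive pairs. Put $x_k^0=-\|c_k\|^2/2$, so that
\[
v_k(x^0,p)=\tfrac12\big(\|p\|^2-\|c_k+p\|^2\big).
\]
Within a block, the best arms are thus those whose inputs are nearest to $-p$. A pair is tied when $-p$ is the average of its inputs. In the triangle block, let $i,j$ be consecutive along the boundary, and let $\nu$ be the outward normal of their side in the plane of the triangle. For large $L$, they are the only two points of the block nearest to $(c_i+c_j)/2+L\nu$. So each block, taken alone, has a tie graph containing a spanning edge or a spanning cycle.

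It remains to combine the blocks. Let $f$ be a concave piecewise-linear function with a kink strictly between the $t$-values of each two consecutive blocks, and no other kinks. Let $s_B$ be its slope on block $B$. The quantity $f(t_k)-s_Bt_k$ is constant on $B$ and strictly smaller off $B$. Put $x_k=x_k^0+Mf(t_k)$. Then
\[
v_k(x,\,p+Ms_Bu)=v_k(x^0,p)+M\big(f(t_k)-s_Bt_k\big).
\]
For large $M$, each of the finitely many within-block witnesses therefore yields a witness for $G(x)$. Weight $1$ on the pairs and $1/2$ on the cycle is a fractional perfect matching.
\end{proof}

\section{Proofs of Lemma \ref{lem:mid} and Theorem \ref{thm:adm}}\label{app:locked}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
Let $p$ witness $\{i,j\}\in G(x)$. After a small change in $x$, a small move of $p$ along $c_i-c_j\ne0$ restores the tie. This move keeps the price in $\cP$ and preserves the strict inequalities. Edges therefore persist, and $\cM$ is open.

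Let $\pi$ be safe. For $x\in\cM$, Corollary~\ref{cor:edge} with $g=1$ and Lemma~\ref{lem:value}(a) show that $w^\pi(x)$ is uniform. Let $\bar\theta$ be the midpoint of $(\theta,p)$ for the runner-up $j$. Lemma~\ref{lem:converse}(b) gives
\begin{equation}\label{eq:unif}
\ee^\pi(\theta,p)\le\frac{\|\theta-x\|^2}{2K\sigma^2}
\qquad\text{for all $x\in\cM$ whose unique best arm at $p$ is $j$.}
\end{equation}
Since $\|\theta-\bar\theta\|^2=\Delta^2/2$, it suffices to find such $x$ arbitrarily close to $\bar\theta$. At $(\bar\theta,p)$, arms $I^*$ and $j$ tie and lead all others by at least $\Delta/2$. If $\bar\theta\in\cM$, take $x=\bar\theta+\varepsilon e_j$ for small $\varepsilon>0$.

If $\cP=\R^q$, then $\cM$ is invariant under adding $(s^\top c_k)_{k\in[K]}$ for any $s\in\R^q$, since this only translates the witnesses. Given $\bar\theta\in\cl\cM$, add this vector with $s=\varepsilon(c_j-c_{I^*})$. For small $\varepsilon>0$, the result is a point of $\cl\cM$ whose unique best arm at $p$ is $j$. Nearby points of $\cM$ can be used in \eqref{eq:unif}. Let $\varepsilon\downarrow0$.
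\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adm}]
Part (a) is Lemma~\ref{lem:mid}.

(b) Safety follows from Lemma~\ref{lem:design}. Fix an instance that is not locked. The exponent of \eqref{eq:miss} exceeds $\ee^{\CRT}$, because $\beta>\kappa_{\eta_0}/2$. By Lemma~\ref{lem:value}(a), so does the exponent of \eqref{eq:duel} for every non-matchable $H$.

If $H_{\eta_0}(X)$ is matchable, then $X\in\cM$ by Lemma~\ref{lem:geom}(a), and the final allocation is uniform by Lemma~\ref{lem:value}(a). Let $Z$ be the vector of means of the first $\lfloor T/K\rfloor$ entries of each stack. Each remaining error implies $(X,Z)\in F$, where $F$ is the closed set
\[
F=\big\{(x,z):\ x\in\cl\cM,\ \ v_j(z,p)\ge v_{I^*}(z,p)\text{ for some }j\ne I^*\big\}.
\]
We may assume $F\ne\emptyset$. The vectors $Z-\theta$ and $X-Z$ are independent centered Gaussians. Their coordinates are independent, with variances asymptotic to $K\sigma^2/T$ and $K\sigma^2(1-\beta)/(\beta T)$ respectively. By the Gaussian large-deviation upper bound, $\Prob_\theta((X,Z)\in F)$ has exponent at least
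\[
\min_{(x,z)\in F}\ \frac1{2K\sigma^2}\Big(\|z-\theta\|^2+\frac\beta{1-\beta}\|x-z\|^2\Big).
\]
The minimum is attained because the objective is coercive. On $F$ we have $\|z-\theta\|^2\ge\Delta^2/2$, with equality only if $z$ is a midpoint. So the minimum is at least $\Delta^2/(4K\sigma^2)$, and equality would require $x=z$ to be a midpoint in $\cl\cM$. The instance is not locked, so the inequality is strict. A finite union bound gives $\ee^\pi>\ee^{\CRT}$.

(c) If $\cM$ is dense, every instance is locked, and (a) gives admissibility. Otherwise, choose $u$ with distinct $u^\top c_k$. In the open set $\R^K\setminus\cl\cM$, choose $x$ such that no three of the lines $s\mapsto v_k(x,su)$ are concurrent. A breakpoint of their upper envelope gives a witness $p$ for some edge $\{i,j\}\in G(x)$. For small $\delta>0$, the only midpoint of $(x+\delta(e_i-e_j),p)$ is $x$. This instance is not locked, so (b) gives inadmissibility. The statement about triangulations follows from the facts recalled before the theorem.
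\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

We hold the sample sizes fixed and scale up the instance. We claim that, for every profile $x$ and count vector $n$,
\begin{equation}\label{eq:claim}
\limsup_{R\to\infty}\Prob_{Rx}(N=n)>0
\quad\Longrightarrow\quad
\frac1{n_i}+\frac1{n_j}\le\frac{2K}T\ \text{ for all }\{i,j\}\in G(x).
\end{equation}
Suppose the premise holds and the conclusion fails on an edge with witness $p$. Then there are arbitrarily small $a,b\ge0$ with
\begin{equation}\label{eq:ab}
d^2\triangleq n_ia^2+n_jb^2<\frac{T(a+b)^2}{2K}.
\end{equation}
Fix such $a,b$, small enough that $\theta^\pm=x\pm(ae_i-be_j)$ have gap $a+b$ at $p$. Since $\cP$ is a cone, the pairs $(R\theta^\pm,Rp)$ are instances with gap $R(a+b)$.

Along some sequence $R\to\infty$, at price $Rp$, one of the events $\{N=n,\hat I_{T'}\ne i\}$ and $\{N=n,\hat I_{T'}\ne j\}$ has $\Prob_{Rx}$-probability bounded away from zero. At the corresponding instance, Lemma~\ref{lem:shift} gives
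\[
\mathfrak R^\pi_{T'}\ge R(a+b)\exp\Big(-\frac{R^2d^2}{2\sigma^2}-O(R)\Big).
\]
At the same instance all gaps are $O(R)$, so a union bound gives
\[
\mathfrak R^{\CRT}_T\le O(R)\exp\Big(-\frac{TR^2(a+b)^2}{4K\sigma^2}\Big).
\]
By \eqref{eq:ab}, the first bound exceeds the second for large $R$. This contradicts the hypothesis and proves \eqref{eq:claim}.

(a) Take $x\in\cM$. There are finitely many count vectors, so one of them satisfies the premise of \eqref{eq:claim}. Using $w=n/T'$ in \eqref{eq:V} gives $2K=V_0(G(x))\le2KT'/T$.

(b) Take $x=0$. By \eqref{eq:claim} and the uniqueness in Lemma~\ref{lem:value}(a), every count vector of positive $\Prob_0$-probability is balanced. The laws of the history under different means are equivalent. Hence $N_k=T/K$ for all $k$, almost surely under every $\theta$. The decision of $\pi$ is therefore a function of its seed, the price, and the same stack entries that the CRT observes.

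We finish with the classical Bayes argument for selecting the largest sample mean \citep[cf.][]{bahadur}. Fix $p$, and give the net values $v_k(\theta,p)$ independent standard normal priors. The best arm is almost surely unique. The posterior mean of each net value is a common positive multiple of its sample estimate, so the CRT's decision is the almost surely unique Bayes decision. The Bayes regret of $\pi$ is no larger than that of the CRT, so the two decisions agree almost surely under the prior predictive law. That law is equivalent to every $\Prob_\theta$ on the seed and the observed entries. The two regrets thus agree at every instance. \qed

\end{document}
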